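# Minimum time control of a planar integrator on a hyperplane can approximate any smooth flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how complicated the solutions of a losslessly convexified problem can be when the state is confined to a subspace. The plant is a planar chain of integrators, the thrust lies in an annulus, and the origin is to be reached in minimum time. Let any smooth flow on a closed manifold be given. It is proved that, for a suitable order of the chain and a suitable hyperplane constraint, limits of optimal trajectories reproduce an arbitrarily small $C^r$ perturbation of the product of that flow with a circle rotation. The limits are taken as the initial state approaches the boundary of the feasible set. Consequently, the number of distinguishable optimal controls can grow exponentially with the horizon. It grows only polynomially when the subspace is invariant under the free dynamics. If gravity is close to the maximum thrust, exponential growth occurs already at order five; this last statement uses a published computer-assisted theorem.

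*Keywords:* Optimal control theory; State constraints; Lossless convexification; Chaos

## 1. Introduction

This paper studies the optimal controls of the state constrained problems convexified by Harris and Açıkmeşe (2014). In those problems, a linear system is driven by a thrust whose magnitude is bounded above and below, and the state must remain in a subspace. Their criterion covers two kinds of subspace. One kind is invariant under the free dynamics. The other is kept invariant by a feedback, called a friend, that consumes part of the thrust. The question asked here is whether the optimal controls are equally simple for the two kinds.

For the first kind, the minimum time thrust is determined by a primer vector, which is an exponential polynomial (Lawden, 1963). There are reasons to expect something similar for the second kind. The constraint is linear and always active, so it has no junctions, and the relaxed problem is convex for each final time.

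The main result shows that this expectation fails. The plant is the planar integrator $q^{(n)}=u-g$, and only the order $n$ and one hyperplane are chosen. Near the boundary of the feasible set, the optimal trajectories can then follow any prescribed smooth flow on a closed manifold, up to an extra rotating phase and an arbitrarily small change of the vector field. The convexification remains lossless and the solutions remain unique.

Earlier work on lossless convexification addresses whether the relaxation is exact, in continuous time (Açıkmeşe & Blackmore, 2011; Kunhippurayil & Harris, 2022) or after sampling (Luo, Echigo, & Açıkmeşe, 2024). Complicated optimal controls are known in other settings. Integrator chains can chatter at inequality constraints (Wang et al., 2024). Zelikin, Lokutsievskiy, and Hildebrand (2015) found chaotic switching in a linear-quadratic problem whose control set is a triangle.

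The closest results are those of Boldrin and Montrucchio (1986) and Sorger (1990). They make arbitrary smooth dynamics optimal for a concave problem with heavy discounting, by writing the desired dynamics into the objective. That freedom is absent here, since the cost is time and the only nonlinear object is a circle. One idea is borrowed from them: a fast unstable pole serves as a heavy discount.

The other ingredient is a realization theorem for a linear system in feedback with one fixed scalar nonlinearity. Such loops can be chaotic (Chua, Komuro, & Matsumoto, 1986), but I know of no earlier proof that they realize arbitrary dynamics. Existing realization theorems choose a nonlinear function or use many nonlinear units (Funahashi & Nakamura, 1993; Poláčik, 1995; Tao, 2017). The construction below adapts coupling through frequency differences from Hoppensteadt and Izhikevich (1999), and quadratic circuits with separated scales from Tao (2016). Unlike the former, it has no external signal.

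Section 2 states the results, and Section 3 recalls the perturbation theory that is needed. Section 4 reduces the control problem to a feedback loop. Section 5 builds the loop and proves the main theorem. Section 6 counts optimal controls, and Section 7 gives the fifth-order example.

Throughout, $|\cdot|$ is the Euclidean norm, $D=d/dt$, $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, and $\phi(y)=\sqrt{1-y^2}$. A closed manifold is smooth, compact and without boundary. Controls are measurable and are identified when equal almost everywhere.

## 2. Problem formulation

Let $q,u\in\mathbb R^2$ and $x=(q,\dot q,\dots,q^{(n-1)})\in\mathbb R^{2n}$. Fix a lower thrust bound $\rho\in(0,1]$ and a gravity vector $g=(0,\gamma)$ with $0\le\gamma<1$. For a subspace $\mathcal X$, the problem is

$$
\textbf{P0}\qquad
\begin{aligned}
\min\quad & t_f\\
\text{subj. to}\quad & q^{(n)}=u-g,\quad \rho\le|u|\le1,\\
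& x(t)\in\mathcal X,\quad x(0)=x_0,\quad x(t_f)=0 .
\end{aligned}
$$

The relaxation **P1** replaces the annulus by $|u|\le\Gamma$ and $\rho\le\Gamma\le1$. Since $\Gamma$ does not enter the cost, this amounts to $|u|\le1$.

Write the plant as $\dot x=Ax+B(u-g)$. There are no linear control constraints, so the time-invariant criterion of Harris and Açıkmeşe (2014) takes the following form.

**Criterion 1.** *There are matrices $F$ and $G$ such that $\mathcal X$ is the reachable subspace of $(A+BF,BG)$.*

**Theorem 2.** *Let $f$ be a smooth vector field on a closed manifold $M$, let $r\ge1$ be an integer, and let $\eta>0$. Then there exist*

- *an order $n$ and a hyperplane $\mathcal X\subset\mathbb R^{2n}$ satisfying Criterion 1,*
- *a linear surjection $L:\mathcal X\to\mathbb R^{n-1}$, a vector $c$, and a $C^r$ embedding $\iota:M\times\mathbb S^1\to\mathbb R^{n-1}$,*
- *a number $N\in2\pi\mathbb N$ and a flow $\Phi^t$ on $M\times\mathbb S^1$ whose vector field is within $\eta$ of $(f,N)$ in $C^r$,*

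*such that the following holds whenever $p\in M\times\mathbb S^1$ and $Lx=\iota(p)$.*

*(i) For $0<\tau<1$, problems P0 and P1 with $x_0=\tau x$ have the same unique solution $(x_\tau,u_\tau)$. They are infeasible for $x_0=x$.*

*(ii) As $\tau\to1$, the final time tends to infinity. On every bounded time interval, $Lx_\tau(t)\to\iota(\Phi^tp)$ uniformly and $u_\tau\to u_p$ in $L^1$, where*

$$u_p(t)=\big(y(t),\phi(y(t))\big),\qquad y(t)=c^T\iota(\Phi^tp).$$

*(iii) The restriction of $u_p$ to any time interval of positive length determines $p$.*

Part (iii) says that the whole flow is visible in the thrust.

To compare the two kinds of subspace, consider the optimal controls of P1 with $t_f\ge T$, over all initial states. Let $S(T,\varepsilon)$ be the largest number of them whose pairwise distances in $L^1(0,T)$ exceed $\varepsilon$.

**Theorem 3.** *(i) For any plant $\dot x=Ax+B(u-g)$ with $|g|<1$, suppose that Criterion 1 holds and $A\mathcal X\subset\mathcal X$. Then there is a constant $C$ such that*

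$$S(T,\varepsilon)\le C\,(T/\varepsilon)^{4\dim\mathcal X}\qquad(T\ge1\ge\varepsilon>0).$$

*(ii) For every $\gamma\in[0,1)$, there are an order $n$, a hyperplane satisfying Criterion 1, and $\varepsilon,a>0$ such that $S(T,\varepsilon)\ge e^{aT}$ for all large $T$.*

*(iii) If $\gamma$ is sufficiently close to $1$, one can take $n=5$ in (ii).*

Part (i) includes the unconstrained problem. It is a consequence of the classical primer formula and serves as the point of comparison.

## 3. Useful concepts from dynamical systems theory

A compact invariant $C^r$ manifold without boundary is *$r$-normally hyperbolic* if its normal directions split into contracted and expanded ones, with exponential rates exceeding $r$ times all tangential rates. It is *$r$-normally attracting* if there are no expanded normal directions. For a block triangular linearization, the rates can be checked on the diagonal blocks.

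**Theorem 4** (Fenichel, 1971; Hirsch, Pugh, & Shub, 1977). *Let $\mathcal N$ be $r$-normally hyperbolic for a $C^r$ diffeomorphism $\Psi$ defined near it. There is a neighborhood $U$ of $\mathcal N$ with the following property. If $\Psi'$ is sufficiently $C^r$-close to $\Psi$, the points whose full $\Psi'$-orbits stay in $U$ form an $r$-normally hyperbolic manifold $\mathcal N'$. Moreover, $\mathcal N'\to\mathcal N$ in $C^r$ as $\Psi'\to\Psi$.*

If $\Psi'$ is the time-one map of a flow, then $\mathcal N'$ is invariant under the flow. Indeed, its image after a short time is a $\Psi'$-invariant subset of $U$.

Let $F$ be a vector field on $M\times\mathbb S^1$. A vector field $Z$ is said to *carry $F$ within $\eta$* if it has an $r$-normally hyperbolic manifold $\mathcal N$ and there is a smooth map $\Pi$, defined near $\mathcal N$, such that $\Pi:\mathcal N\to M\times\mathbb S^1$ is a diffeomorphism and

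$$\big\|(d\Pi\cdot Z)\circ(\Pi|_{\mathcal N})^{-1}-F\big\|_{C^r}<\eta .$$

By Theorem 4, this property survives $C^r$-small perturbations of $Z$, with the same $\Pi$.

## 4. Optimal controls on a hyperplane

Let $(A_1,b_1,c_1)$ be a minimal system with one input and one output. Append an unstable mode:

$$\dot\xi=A_1\xi+b_1v,\qquad \dot e=\lambda e-v,\qquad y=c_1^T\xi+\chi e, \tag{1}$$

where

$$0<\chi\le1,\qquad \lambda\ge\|A_1\|+3|b_1||c_1|+2 . \tag{2}$$

System (1) is minimal because $\lambda$ is not an eigenvalue of $A_1$. Denote its order by $n-1$, its state by $\zeta=(\xi,e)$, and its output by $y=c^T\zeta$. Its transfer function is $\beta/\alpha$, where $\alpha$ and $\beta$ are coprime, $\alpha$ is monic of degree $n-1$, and $\deg\beta<n-1$. Define the hyperplane

$$\mathcal X=\{x:\ \alpha(D)q_1=\beta(D)q_2\}. \tag{3}$$

**Lemma 5.** *The hyperplane (3) satisfies Criterion 1. The trajectories in $\mathcal X$ are those of a controllable system $\dot x=\hat Ax+\hat bv$ on $\mathcal X$. There is a linear surjection $L$ such that $\zeta=Lx$ satisfies (1) and $u=(y,v+\gamma)$.*

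**Proof.** Set $q_1=\beta(D)h$ and $q_2=\alpha(D)h$ for a scalar function $h$. This defines a linear map from $(h,\dot h,\dots,h^{(2n-2)})$ into $\mathcal X$. By coprimeness, the polynomials $s^j\alpha$ and $s^j\beta$ with $j<n$ span all polynomials of degree at most $2n-2$. The map is therefore injective, and it is onto by dimension.

Every solution of the controllable equation $\alpha(D)h^{(n)}=v$ gives a trajectory in $\mathcal X$, with $u=(\beta(D)h^{(n)},v+\gamma)$. There are no others, since differentiating (3) expresses $u_1$ as a linear function of $x$. This linear function is the friend $F$, and $G=(0,1)^T$.

Finally, $(h^{(n)},\dots,h^{(2n-2)})$ is the state of a minimal realization of $\beta/\alpha$. A change of basis turns it into $\zeta$. □

Call $(y,v)$ *admissible* if $y^2+(v+\gamma)^2\le1$. Two facts are used repeatedly.

- By convexity, an admissible pair multiplied by a factor in $[0,\tau]$, with $\tau<1$, stays admissible after a correction of size $(1-\tau)(1-\gamma)$.
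- By controllability, a small change of the final state over an interval of fixed length requires only a proportionally small correction of $(y,v)$.

The next lemma proves losslessness directly, because the theorem of Harris and Açıkmeşe (2014) assumes piecewise continuous controls.

**Lemma 6.** *If P1 is feasible on (3), it has a unique optimal control. This control satisfies $|u|=1$ almost everywhere, and so it is also the unique solution of P0.*

**Proof.** An optimal control exists by weak compactness. Suppose that $|u|<1$ on a set of positive measure. Near a density point of that set, there is an interval $[t_1,t_2]$ with $t_2<t_f$ on which $|y|<1$. On this interval write $u_2=a(t)\phi(y)$, so that

$$\dot x=\hat Ax+\hat b\,\big(a\,\phi(y)-\gamma\big),\qquad |a|\le1 .$$

There is a subset $E$ of positive measure on which $|a|$ is bounded away from $1$.

Vary $a$ on $E$. If the derivative of the endpoint map were not onto, there would be a nonzero solution of

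$$\dot\psi=-\hat A^T\psi-a\,\phi'(y)\,L^Tc\;\hat b^T\psi$$

with $\hat b^T\psi=0$ almost everywhere on $E$. Then $\dot\psi=-\hat A^T\psi$ almost everywhere on $E$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Induction therefore gives $\psi^T\hat A^j\hat b=0$ almost everywhere on $E$ for all $j$, which contradicts controllability.

Hence $\tau x(t_2)$ can be reached at time $t_2$ for some $\tau<1$. Continue with $\tau(x,v)$, and add a correction that cancels $\tau x(t')$ at a time $t'<t_f$. The correction is admissible when $t'$ is close to $t_f$, contradicting optimality. Thus $|u|=1$ almost everywhere.

The average of two optimal controls is optimal, so uniqueness follows from strict convexity of the disc. □

The *full thrust equation* is system (1) closed by the feedback

$$v=\phi(y)-\gamma . \tag{4}$$

**Lemma 7.** *Let $\bar\zeta$ solve the full thrust equation on $[0,\infty)$, with $\bar\zeta$ bounded and $|\bar y|\le1/\sqrt2$. Then it is the only admissible trajectory of (1) on $[0,\infty)$ that starts at $\bar\zeta(0)$ and has bounded $e$.*

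**Proof.** Take another such trajectory, and let $\Delta$ denote differences from $\bar\zeta$. Concavity of $\phi$ gives

$$\Delta v=\phi'(\bar y)\Delta y-d,\qquad d\ge0,\qquad |\phi'(\bar y)|\le1 .$$

Put $\varrho=|\Delta\xi|/(2|b_1|)$ and $Y=\Delta e-\varrho$. Almost everywhere,

$$
\Delta\dot e\ge\lambda\Delta e-|\Delta y|+d,\qquad
\dot\varrho\le\|A_1\|\varrho+\tfrac12|\Delta y|+\tfrac12d .
$$

Also $|\Delta y|\le|Y|+(2|b_1||c_1|+1)\varrho$. Combining these inequalities with (2) yields

$$\dot Y\ge\lambda Y-\tfrac32|Y|+\tfrac12d .$$

Since $Y(0)=0$, it follows that $Y\ge0$ and $\dot Y\ge(Y+d)/2$. But $Y\le\Delta e$ is bounded above, so $Y=0$ and $d=0$. Then $\Delta\zeta$ solves a homogeneous linear equation with zero initial value. □

**Lemma 8.** *Let $\bar\zeta$ be as in Lemma 7, let $\bar u=(\bar y,\phi(\bar y))$, and let $Lx=\bar\zeta(0)$. Then P1 is feasible from $\tau x$ for $0<\tau<1$, and infeasible from $x$. For any feasible pairs $(x_\tau,u_\tau)$ starting at $\tau x$, the final time tends to infinity as $\tau\to1$. On bounded intervals, $Lx_\tau\to\bar\zeta$ uniformly and $u_\tau\to\bar u$ in $L^1$.*

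**Proof.** Put $\tau_j=\tau(1-j/J)$ for an integer $J$. On $[j,j+1]$, where $0\le j<J$, follow $\tau_j\bar\zeta$ and add a correction that starts at $0$ and ends at $-(\tau/J)\bar\zeta(j+1)$. The corrections are $O(1/J)$, so they are admissible for large $J$. This brings $\zeta$ to zero.

In the coordinates of Lemma 5, the state is now the jet of a polynomial $h_0$ of degree less than $n$. Reset time to zero and continue with $h(t)=h_0(t)\Theta(t/R)$. Here $\Theta$ is smooth, equals $1$ near $0$, and vanishes beyond $1$. The derivatives of $h$ of orders $n,\dots,2n-1$ are $O(1/R)$. For large $R$, this motion is admissible and reaches the origin.

Extend any feasible trajectory by resting at the origin with $u=g$. Then

$$|e(t)|=\Big|\int_t^\infty e^{-\lambda(s-t)}v(s)\,ds\Big|\le2/\lambda .$$

Every weak-$*$ limit of the controls $u_\tau$ thus gives an admissible trajectory from $\bar\zeta(0)$ with bounded $e$. By Lemma 7, the limit is $\bar u$, and the states converge locally uniformly. Since $|u_\tau|\le1=|\bar u|$, the controls converge strongly in $L^2$ on bounded intervals.

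Finally, $|g|<1=|\bar u|$. Hence the final times diverge, and Lemma 7 rules out a feasible trajectory from $x$. □

Lemma 8 uses only feasibility, so its convergence statement holds for the solutions under any cost.

## 5. Proof of universality

The purpose of this section is to construct a full thrust equation that carries $(f,N)$. The field $f$ is first realized by a quadratic network. Each variable of the network is then assigned a frequency, so that all its products arise from the square of one scalar signal. Last, the square is replaced by the circle. Each small or large parameter is fixed before the next one is chosen.

Embed $M$ in the interior of a closed ball $\mathcal B\subset\mathbb R^d\setminus\{0\}$. For real $m\times d$ matrices $P$ and $Q$, consider

$$
\begin{aligned}
\dot X&=\bar X-X+\mu\,(Q^T\operatorname{Re}s-iP^T\operatorname{Im}s),\\
\dot s&=-s+W\bar s+P\operatorname{Re}X-iQ\operatorname{Im}X,\\
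\dot W&=-W+s^2 .
\end{aligned}\tag{5}
$$

Here $X\in\mathbb C^d$ and $s,W\in\mathbb C^m$, products are componentwise, and bars now denote complex conjugation. Let $\Pi_M$ be the point of $M$ nearest to $\operatorname{Re}X$.

**Lemma 9.** *There are $m$, $P$ and $Q$ such that, for all small $\mu>0$, system (5) has an $r$-normally attracting manifold $\mathcal M$ on which $\operatorname{Re}X$ lies in the interior of $\mathcal B$. The map $\Pi_M$ takes $\mathcal M$ diffeomorphically onto $M$ and takes the vector field to $\mu f_\mu$, where $\|f_\mu-f\|_{C^r}<\eta$.*

**Proof.** Extend $f$ to a smooth field $\hat f$ on $\mathcal B$ for which $M$ is $r$-normally attracting. This is done by adding a strong radial contraction in a tubular neighborhood.

Let $\sigma(t)=t+t^3+3t^5+\cdots$ be the analytic solution of $\sigma=t+\sigma^3$ near $0$. It is odd, and the recursion for its coefficients shows that all the odd ones are positive. Consider the functions $X\mapsto\sigma(\ell^TX)$ on $\mathcal B$, with $\ell$ in a small neighborhood of $0$. Differentiating in $\ell$ at $0$ shows that their closed span in $C^r(\mathcal B)$ contains every monomial of odd degree (cf. Pinkus, 1999).

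Since $\mathcal B\cap-\mathcal B=\emptyset$, every smooth function on $\mathcal B$ has a smooth odd extension. It is therefore a $C^r$ limit of odd polynomials. Hence $Q^T\sigma(PX)$ can be made as $C^r$-close to $\hat f$ as desired, with every component of $PX$ small on $\mathcal B$.

For $\mu=0$, system (5) has the manifold of equilibria

$$X\in\mathcal B,\qquad s=\sigma(PX),\qquad W=s^2 .$$

Its normal linearization is block triangular. The block for $\operatorname{Im}X$ is $-2I$, and the block for each pair $(s_l,W_l)$ is close to $-I$. By the slow manifold theorem (Fenichel, 1979), for small $\mu$ there is an attracting, locally invariant graph over $\mathcal B$. On this graph,

$$\operatorname{Re}\dot X=\mu\,\big(Q^T\sigma(P\operatorname{Re}X)+O(\mu)\big),$$

with the error measured in $C^r$. After rescaling time, Theorem 4 gives $\mathcal M$ inside the graph. Its tangential rates are $O(\mu)$, while the contraction toward the graph has a rate of order one. Thus $\mathcal M$ is $r$-normally attracting in the whole space. □

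Next, let $\Omega=-\Omega$ be a finite set of integers containing $0$. Consider complex variables with $z_{-k}=\bar z_k$ and the system

$$\dot z_k=a_kz_k+b_k\sum_{k'+k''=k}z_{k'}z_{k''},\qquad k,k',k''\in\Omega . \tag{6}$$

The coefficients satisfy $a_{-k}=a_k\in\mathbb R\setminus\{0\}$, $b_{-k}=\bar b_k$ and $b_0=0$. System (6) commutes with the rotations $(R_\theta z)_k=e^{ik\theta}z_k$.

**Lemma 10.** *Some system (6) carries $(f,0)$ within $\eta$, with a map $\Pi$ that turns $R_\theta$ into the shift by $\theta$ of the factor $\mathbb S^1$.*

**Proof.** *Frequencies.* Take $m$, $P$ and $Q$ from Lemma 9. For a large integer $R$, define the *signals*

$$\nu_j=3+12\cdot2^j\quad(1\le j\le d),\qquad \omega_l=3+12(R+2^{d+l})\quad(1\le l\le m).$$

A sum of two signals determines its summands, and hence so does a nonzero difference. Sums are $6$ modulo $12$, and differences are $0$ modulo $12$. Therefore each nonzero integer is the sum of at most one unordered pair of signed signals, and every such sum is a multiple of $6$.

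Let $K=\max_{l,j}(\omega_l+\nu_j)$. For large $R$, we have $2\nu_j\le K$ and $2\omega_l\ge K+6$. The nonnegative elements of $\Omega$, and a weight $w_k=w_{-k}$ for each, are as follows.

| Type | Frequencies | Weight |
|---|---|---|
| clock | even $k$ with $2\le k\le K$ and $3\nmid k$ | $k$ |
| signal | $\nu_j,\ \omega_l$ | $K/2+1$ |
| pump | $2\nu_j,\ \omega_l\pm\nu_j$ | $2K$ |
| helper | $2\omega_l$ | $2K$ |
| zero | $0$ | $3K$ |

*Scaling.* For $k>0$, let $m_k$ be the least value of $w_{k'}+w_{k''}$ over pairs with $k'+k''=k$. Substitute

$$z_k=\delta^{w_k}Z_k,\qquad b_k=\delta^{w_k-m_k}B_k .$$

As $\delta\to0$, the system for $Z$ converges, with all derivatives on compact sets, to the system in which only the lightest pairs remain. There are four cases.

1. For $k=2$, the only lightest pair is $\{4,-2\}$.
2. For a clock or pump frequency $k\ge4$, the lightest pairs are the pairs of positive clock frequencies, of weight $k\le K$. One exists, since one of $2+(k-2)$ and $4+(k-4)$ qualifies. Clock pairs of opposite signs weigh more than $k$, and all other pairs weigh at least $K+2$.
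3. For a helper $2\omega_l$, the only lightest pair is $\{\omega_l,\omega_l\}$, of weight $K+2$. Clock pairs weigh at least $2\omega_l\ge K+6$, and pairs containing a pump, a helper or zero weigh more than $2K$.
4. For a signal, a pair consists of a signed signal and a multiple of $6$. The latter is not a clock frequency. The lightest pairs are exactly those containing a signed pump or helper, and uniqueness of sums identifies them as the ones displayed below.

Suitable choices of $a_k$ and $B_k$ therefore give the limit system

$$
\begin{aligned}
\dot Z_0&=-Z_0,\qquad \dot Z_2=Z_2-Z_4\bar Z_2,\\
\dot Z_k&=3\big(G_k\langle Z_{k'}Z_{k''}\rangle-Z_k\big)\qquad(k\ge4\text{ a clock or pump frequency}),\\
\dot Z_{2\omega_l}&=-Z_{2\omega_l}+iZ_{\omega_l}^2,\\
\dot Z_{\omega_l}&=-Z_{\omega_l}-i\Big[Z_{2\omega_l}\bar Z_{\omega_l}+\sum_j\big(Z_{\omega_l-\nu_j}Z_{\nu_j}+Z_{\omega_l+\nu_j}\bar Z_{\nu_j}\big)\Big],\\
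\dot Z_{\nu_j}&=-Z_{\nu_j}-i\mu\Big[Z_{2\nu_j}\bar Z_{\nu_j}+\sum_l\big(\bar Z_{\omega_l-\nu_j}Z_{\omega_l}+Z_{\omega_l+\nu_j}\bar Z_{\omega_l}\big)\Big].
\end{aligned}\tag{7}
$$

Here $\langle\cdot\rangle$ is the mean over ordered pairs of positive clock frequencies with sum $k$. Set $G_k=1$ for all clock frequencies, and

$$G_{2\nu_j}=i/\mu,\qquad G_{\omega_l\pm\nu_j}=\tfrac i2(P_{lj}\pm Q_{lj}).$$

*The invariant manifold.* The clock and pump equations form a closed subsystem, with the circle of equilibria $Z_k=G_ke^{ik\theta}$. At $\theta=0$, the linearizations for the real and imaginary parts of $(Z_2,Z_4)$ are

$$\begin{bmatrix}0&-1\\6&-3\end{bmatrix},\qquad\begin{bmatrix}2&-1\\6&-3\end{bmatrix}.$$

The first has eigenvalues with real part $-3/2$, and the second has eigenvalues $0$ and $-1$. The other clock and pump equations are triangular, with diagonal entries $-3$. The circle is thus normally attracting, at rates independent of $\mu$.

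At $\theta=0$, put $X_j=Z_{\nu_j}$, $s_l=Z_{\omega_l}$ and $iW_l=Z_{2\omega_l}$. Substituting the values $G_k$ turns the last three equations of (7) into (5). Let $\mathcal N$ be the union of all rotations of the set

$$\{Z_0=0,\quad Z_k=G_k\text{ for clock and pump }k,\quad (X,s,W)\in\mathcal M\}.$$

It is invariant, and its tangential rates are $O(\mu)$. By the triangular structure, it is $r$-normally attracting for small $\mu$.

Near $\mathcal N$, define $\theta(Z)$ by requiring that $R_{-\theta}Z$ have $Z_2>0$ and $\operatorname{Re}X\in\mathcal B$. The first condition fixes $\theta$ modulo $\pi$. The second removes the ambiguity, because $R_\pi$ changes the sign of $X$. Set

$$\Pi(Z)=\big(\Pi_M(R_{-\theta(Z)}Z),\ \theta(Z)\big).$$

This map has the required symmetry. It sends $\mathcal N$ diffeomorphically to $M\times\mathbb S^1$ and takes the vector field to $(\mu f_\mu,0)$. Divide all coefficients by $\mu$, and then fix a small $\delta$. Theorem 4 completes the proof. □

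**Lemma 11.** *There is a real system $(A_1,b,c_1)$ such that*

$$\dot z=A_1z+b\,(c_1^Tz)^2 \tag{8}$$

*carries $(f,N)$ within $\eta$ for some $N\in2\pi\mathbb N$. The matrix $A_1$ is invertible with simple eigenvalues, $(c_1^T,A_1)$ is observable, and $c_1^TA_1^{-1}b=0$.*

**Proof.** With the coefficients of Lemma 10, consider

$$\dot z_k=(a_k+iNk)z_k+b_ky^2,\qquad y=\sum_{k\in\Omega}z_k .$$

Replace $b_0=0$ by the real number that makes $\sum_kb_k/(a_k+iNk)$ vanish. This number is $O(1/N)$. In real coordinates the system has the form (8) and the stated algebraic properties.

Let $Z$ be the vector field (6), and let $(Jz)_k=ikz_k$. Make the averaging substitution $z=\tilde z+H(\tilde z)/N$, where $H_0=0$ and

$$H_k(z)=b_k\sum_{k'+k''\ne k}\frac{z_{k'}z_{k''}}{i(k'+k''-k)}\qquad(k\ne0).$$

The expression $dH\cdot Jz-JH$ equals the sum of the nonresonant quadratic terms. Hence, in $C^r$ on compact sets,

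$$\dot{\tilde z}=NJ\tilde z+Z(\tilde z)+O(1/N). \tag{9}$$

Since $Z$ commutes with rotations, the equation for $R_{-Nt}\tilde z$ has right side $Z+O(1/N)$. Since $R_N$ is the identity, the time-one map of (9) converges in $C^r$ to that of $Z$. Theorem 4 gives a normally hyperbolic manifold for (9), converging in $C^r$ to that of Lemma 10.

The symmetry of $\Pi$ gives $d\Pi\cdot NJ\tilde z=(0,N)$ identically. The large term in (9) therefore contributes no error, and (9) carries $(f,N)$ within $\eta$ for large $N$. □

**Proof of Theorem 2.** Take the system of Lemma 11. For $\kappa>0$, put $b_1=-2b/\kappa$ and consider

$$\dot\xi=A_1\xi+b_1\big(\phi(c_1^T\xi)-\gamma\big). \tag{10}$$

Substitute $\xi=-(1-\gamma)A_1^{-1}b_1+\kappa z$. Then $c_1^T\xi=\kappa c_1^Tz$, and

$$\dot z=A_1z+\frac{2b}{\kappa^2}\big(1-\phi(\kappa c_1^Tz)\big)=A_1z+b\,(c_1^Tz)^2+O(\kappa^2).$$

For small $\kappa$, equation (10) thus carries $(f,N)$ within $\eta$ on a manifold $\mathcal N$ where $|c_1^T\xi|<1/2$. Because $A_1$ has simple eigenvalues, a further small change of $b_1$ makes $(A_1,b_1,c_1)$ minimal and preserves these properties.

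Now form the full thrust equation (1), (4), at first with $\chi=0$. Its $\xi$-component is (10). The graph of

$$e=\int_0^\infty e^{-\lambda t}\big(\phi(c_1^T\xi(t))-\gamma\big)\,dt,\qquad \xi(0)\in\mathcal N, \tag{11}$$

is invariant. For large $\lambda$, it is $C^r$ and $r$-normally hyperbolic, with one new expanding direction of rate $\lambda$. Fix such a $\lambda$ satisfying (2).

By Theorem 4, for small $\chi>0$ the full thrust equation carries $(f,N)$ within $\eta$ on a compact manifold where $|y|<1/\sqrt2$. Let $\iota$ be the inverse of $\Pi$ on this manifold, and let $\Phi^t$ be the induced flow. Define $\mathcal X$ and $L$ by (3) and Lemma 5.

Lemmas 6 and 8, applied to $\bar\zeta(t)=\iota(\Phi^tp)$, give (i) and (ii). Part (iii) follows from observability of (1). □

## 6. Counting optimal controls

**Proof of Theorem 3(i).** If $A\mathcal X\subset\mathcal X$, the state stays in $\mathcal X$ exactly when $u-g\in B^{-1}\mathcal X$. This restricts $u$ to a fixed ball in an affine subspace, and Criterion 1 makes the restricted system controllable. By the maximum principle,

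$$u=u_0+\rho_0\,\ell/|\ell|\quad\text{almost everywhere}.$$

Here $u_0$ and $\rho_0$ are the center and radius of the ball. The primer $\ell(t)$ is a nonzero exponential polynomial that depends linearly on a costate in $\mathbb R^{\dim\mathcal X}$.

Let $\delta$ be the reciprocal of an integer. Consider the functions

$$\ell_j,\qquad \ell_j^2-a^2|\ell|^2\qquad(a=0,\delta,2\delta,\dots,1).$$

All of them solve one fixed linear differential equation with constant coefficients. Each therefore vanishes identically or has a uniformly bounded number of zeros per unit interval.

Record their signs on a grid of step $\delta^2$ in $[0,T]$. These are the signs of $O(T\delta^{-3})$ polynomials of degree at most two in the costate. They form $O((T\delta^{-3})^{\dim\mathcal X})$ patterns (Pollack & Roy, 1993).

For a given costate, the signs are constant on all but $O(T/\delta)$ grid cells. The exceptional cells have total length $O(T\delta)$. On the other cells, the pattern determines each component of $\ell/|\ell|$ to within $\delta$. Two controls with the same pattern are thus at $L^1$ distance $O(T\delta)$. Taking $\delta$ comparable to a small multiple of $\varepsilon/T$ proves the bound. □

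**Lemma 12.** *Suppose the full thrust equation has a compact invariant set in $\{|y|\le1/\sqrt2\}$ with positive topological entropy. Then, on the hyperplane (3), there are $\varepsilon,a>0$ such that $S(T,\varepsilon)\ge e^{aT}$ for all large $T$.*

**Proof.** By observability, any two trajectories of (1) satisfy

$$|\zeta(t)-\zeta'(t)|\le C\|u-u'\|_{L^1(t,t+1)} .$$

Positive entropy gives $\varepsilon,a>0$ such that, for large $T$, at least $e^{aT}$ orbits are pairwise more than $3C\varepsilon$ apart at some time in $[0,T-1]$. Their controls are more than $3\varepsilon$ apart in $L^1(0,T)$. By Lemmas 6 and 8, each is within $\varepsilon$ of an optimal control with $t_f\ge T$. □

**Proof of Theorem 3(ii).** Apply Theorem 2 with $r=1$ to an Anosov field $f$, such as the suspension of a hyperbolic toral automorphism. The time-one map of $(f,N)$ is the product of the time-one map of $f$ with the identity. It is partially hyperbolic, with a uniformly expanding direction.

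Passing to the rotating frame shows that $\Phi^1$ is $C^1$-close to this map when $\eta$ is small, uniformly in $N$. Hence $\Phi^1$ also has a uniformly expanding foliation, and so it has positive entropy (Hua, Saghin, & Xia, 2008). Lemma 12 applies. □

## 7. Example: a fifth-order planar landing

This example proves Theorem 3(iii). It uses the Michelson equation

$$\dddot w+\dot w=1-\tfrac12w^2 . \tag{12}$$

Wilczak (2003, 2006) proved, with computer assistance, that a Poincaré map of (12) has a compact invariant set that factors onto a subshift of positive entropy. A smooth three-dimensional flow with positive entropy on a compact invariant set has a hyperbolic horseshoe (Katok, 1980; Lian & Young, 2012). Hyperbolic horseshoes persist under $C^1$-small perturbations.

Let $\gamma=1-\kappa^2$ with $\kappa>0$, and let $(A_1,b_1,c_1)$ be a minimal realization of $1/(\kappa(s^3+s))$. With $c_1^T\xi=\kappa w$, equation (10) becomes

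$$\dddot w+\dot w=\frac{\sqrt{1-\kappa^2w^2}-1+\kappa^2}{\kappa^2}=1-\tfrac12w^2+O(\kappa^2).$$

For all small $\kappa$, it has a hyperbolic horseshoe on which $|c_1^T\xi|<1/2$.

Choose $\lambda$ satisfying (2). The graph (11) over the horseshoe is a hyperbolic set of the full thrust equation with $\chi=0$. It persists for small $\chi>0$, so Lemma 12 applies.

The transfer function of (1) is $1/(\kappa(s^3+s))-\chi/(s-\lambda)$. The plant is therefore $q^{(5)}=u-g$, and the hyperplane is

$$q_1^{(4)}-\lambda\dddot q_1+\ddot q_1-\lambda\dot q_1=\frac{\dot q_2-\lambda q_2}{\kappa}-\chi\,(\dddot q_2+\dot q_2).$$

This proves Theorem 3(iii). □

## 8. Summary and conclusions

The two kinds of subspace allowed by lossless convexification lead to very different minimum time controls. If the subspace is invariant under the free dynamics, the number of distinguishable controls grows polynomially. If it is held by a friend, one hyperplane and two inputs suffice to approximate any smooth flow on a closed manifold, although the relaxation stays exact and its solution stays unique.

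The realization is approximate, includes an extra circle, and appears in the limit at the boundary of the feasible set. The order of the chain depends on the flow and on the accuracy, and no bound on it has been given. Whether exponential growth can occur below order five is left open.
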